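# A COMPUTATIONAL THRESHOLD FOR COMPOSITE $T^2$ TESTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We test whether a $p$-variate normal mean is zero from $n$ observations. The variables form independent blocks of size at most $K$, and neither the blocks nor their covariances are known. If $K\log p=o(n)$, a composite $T^2$ test based on exhaustive search has the asymptotic worst-case power of the best test that knows the covariance matrix. If $K^2\log p=o(n)$, a merging algorithm attains this power in polynomial time, without knowing $K$ and without any eigenvalue or gap condition.

Our main result is a converse under the bipartite planted clique conjecture. Let $\kappa$ bound the condition number of the covariance matrix after rescaling the variables. Suppose that $K\ge\kappa\sqrt n\log^6n$ and $\kappa^4n^{1+\varepsilon}\le p\le n^{1/\varepsilon}$ for a fixed $\varepsilon>0$. Then, in the worst case, every polynomial-time test needs a squared Mahalanobis distance asymptotically at least $(\kappa+1)^2/(4\kappa)$ times that needed with known covariance. If also $K\log p=o(n)$, the merging test matches this bound within a factor of four, while exhaustive search loses nothing. The results extend to two normal samples with a common covariance matrix.

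*Key words and phrases:* Composite $T^2$ test, Computational lower bound, High-dimensional data, Minimax power, Planted clique.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent $N_p(\mu,\Sigma)$ vectors, with $\Sigma$ positive definite and unknown. Consider the problem

$$H_0:\mu=0\quad\text{versus}\quad H_1:\mu\ne0. \tag{1.1}$$

Hotelling's statistic is undefined when $p\ge n$. The tests of Bai and Saranadasa (1996), Chen and Qin (2010) and Park and Ayyala (2013) weight the sample mean by a diagonal matrix, and so gain no power from the correlations.

Feng, Zou, Wang and Zhu (2017) proposed the composite $T^2$ test, which sorts the variables into strongly correlated groups of size $K$ and adds the groupwise Hotelling statistics. Their theory concerns an exhaustive search costing $O(p^K)$ operations per group, under a gap condition that identifies the groups. For practical use they substitute a greedy search, and they leave the choice of $K$ open. Related tests use clusters (Zhang and Pan, 2016), screened pairs (Hu, Tong and Genton, 2024) or blockwise likelihood ratios (Shin et al., 2026). Wang (2026) determines the power lost to unknown principal directions by tests based on one nonnegative quadratic form.

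This leaves a basic question. Suppose the variables really do form independent blocks. How large can the blocks be before no feasible test can make full use of the correlations?

We show that exhaustive search recovers the known-covariance power for $K=o(n/\log p)$, and that a polynomial-time rule does so for $K=o(\sqrt{n/\log p})$. Now assume the bipartite planted clique conjecture, and let $n^{1+\varepsilon}\le p\le n^{1/\varepsilon}$. Then no polynomial-time test, composite or otherwise, recovers that power once $K$ exceeds $\sqrt n$ by a polylogarithmic factor. Over an explicit range of condition numbers we determine the loss within a factor of four. It can be a power of $n$.

Computational lower bounds from planted clique are known for sparse principal components (Berthet and Rigollet, 2013), submatrix detection (Ma and Wu, 2015) and sparse canonical correlations (Gao, Ma and Zhou, 2017). Brennan and Bresler (2020) derive many more from variants of that conjecture, including the one used here. Evidence that an unknown covariance matrix can make sparse regression problems hard is given by Buhai, Ding and Tiegel (2024) and Xie and Huang (2026). We know of no earlier such result for (1.1), where the mean is unrestricted and a chi-square test is optimal if $\Sigma$ is known.

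Hardness of finding the blocks does not settle the question, because a test need not find them. Moreover, a single block produced by our reduction carries too little signal even for the chi-square test. We therefore need polynomially many blocks. The main step shows that a polynomial-time test cannot distinguish the resulting data from independent variables with the same marginal laws. It builds on the hardness amplification ideas of Hirahara and Shimizu (2024) and Nagda and Raghavendra (2025).

Section 2 constructs the tests and states the results. Section 3 treats two samples. The proofs are in the Appendix.

## 2. One Sample Problem

### 2.1. The test statistic

For a partition $\mathcal A$ of $\{1,\dots,p\}$ and a $p\times p$ matrix $B$, let $B_{\mathcal A}$ keep the entries whose two indices lie in the same cell and set the others to zero. We write $\mathbf I$ for an identity matrix, $\preceq$ for the positive semidefinite order, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. A vector is $K$-sparse if it has at most $K$ nonzero entries.

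The Helmert transformation turns the sample into independent vectors

$$Y_0=\sqrt n\,\bar X\sim N_p(\sqrt n\mu,\Sigma),\qquad Y_1,\dots,Y_{n-1}\sim N_p(0,\Sigma).$$

Let $m=\lfloor(n-1)/2\rfloor$ and $S=m^{-1}\sum_{i=1}^mY_iY_i^T$. Given a partition $\mathcal A$ computed from $Y_1,\dots,Y_m$, put $W_i=Y_i^TS_{\mathcal A}^{-1}Y_i$. Then $W_0$ is a composite $T^2$ statistic. We reject $H_0$ if

$$\frac{1+\#\{i:\ m<i\le 2m,\ W_i\ge W_0\}}{m+1}\le\alpha, \tag{2.1}$$

where $\alpha\in(0,1)$ is fixed. Calibration by reserved residual contrasts is a known device; see, for example, Wang (2026, Section 2.2).

It remains to choose $\mathcal A$. Let $y_j\in\mathbb R^m$ collect the $j$th coordinates of $Y_1,\dots,Y_m$, and let $\tau=(8\log p/m)^{1/2}$.

**Algorithm 1 (merging)**

- Step 1. Start from the partition into singletons.
- Step 2. Within each cell, apply the Gram–Schmidt procedure to the $y_j$ in increasing order of $j$. This gives unit vectors $e_1,\dots,e_p$.
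- Step 3. Link two distinct cells if $|e_i^Te_j|>\tau$ for some $i$ in one and $j$ in the other. If there is no link, output the current partition.
- Step 4. Merge the cells in each connected component. If a cell now has more than $m$ elements, output the singletons. Otherwise return to Step 2.

Whitening again after every merge exposes near-collinearities that the raw correlations conceal. For comparison we use a second rule, which takes $K\le m$ as an input.

**Algorithm 2 (exhaustive search).** Among all partitions with cells of size at most $K$, output one that minimizes

$$d(\mathcal A)=\sup_{v\ne0,\ v\ K\text{-sparse}}\left|\log\frac{v^TS_{\mathcal A}v}{v^TSv}\right|.$$

We denote the test (2.1) by $\mathrm{CT}_{\rm M}$ when it uses Algorithm 1, and by $\mathrm{CT}_{\rm E}$ when it uses Algorithm 2.

### 2.2. Theoretical results

**Proposition 1.** *For all $n\ge3$, $p$ and $\Sigma$, both tests have level at most $\alpha$. The test $\mathrm{CT}_{\rm M}$ takes $O(n^2p^2)$ arithmetic operations.*

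For $1\le K\le p$ and $\kappa\ge1$, let $\mathcal G(K,\kappa)$ be the set of positive definite $\Sigma$ with the following two properties:

- $\Sigma=\Sigma_{\mathcal B}$ for some partition $\mathcal B$ into blocks of size at most $K$;
- $D\preceq\Sigma\preceq\kappa D$ for some diagonal matrix $D$.

For $\kappa=\infty$ the second requirement is dropped. Define the signal strength and the worst-case power of a test $\varphi$ by

$$\delta(\mu,\Sigma)=\frac{n\mu^T\Sigma^{-1}\mu}{\sqrt{2p}},\qquad 
\beta_n(\varphi;K,\kappa,t)=\inf_{\Sigma\in\mathcal G(K,\kappa),\ \delta(\mu,\Sigma)\ge t}E_{\mu,\Sigma}\,\varphi .$$

Limits are taken as $n,p\to\infty$, and $K$ and $\kappa$ may depend on $n$.

When $\Sigma$ is known, the chi-square test is maximin by rotation invariance (Lehmann and Romano, 2005, Chapter 8). Its power at $\delta=t$ tends to $\Phi(-z_\alpha+t)$, where $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. We call this the oracle power. Since $\mathbf I\in\mathcal G(K,\kappa)$, it bounds $\limsup\beta_n(\varphi_n;K,\kappa,t)$ for all level $\alpha$ tests.

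**Theorem 1.** *Suppose that $K\log p=o(n)$, and fix $t>0$.*

*(i) $\beta_n(\mathrm{CT}_{\rm E};K,\infty,t)\to\Phi(-z_\alpha+t)$.*

*(ii) If $K^2\log p=o(n)$, then $\beta_n(\mathrm{CT}_{\rm M};K,\infty,t)\to\Phi(-z_\alpha+t)$.*

*(iii) For every sequence $1\le\kappa<\infty$, $\ \liminf\beta_n(\mathrm{CT}_{\rm M};K,\kappa,\kappa t)\ge\Phi(-z_\alpha+t)$.*

We turn to the converse. The bipartite planted clique problem with sizes $(r,s,k,l)$ is to test $Q_0$ against $Q_1$. Under $Q_0$ we observe an $r\times s$ matrix of independent fair bits. Under $Q_1$, a set $I$ of $k$ rows and a set $J$ of $l$ columns are chosen uniformly and independently, and the entries in $I\times J$ are then set to one.

Polynomial-time algorithms may be randomized and may use constants depending on $n$, such as $p$, $K$ and $\kappa$. As is customary in such reductions, real arithmetic and draws of uniform and normal variables are treated as exact unit-cost operations. This convention applies both to tests of (1.1) and to the first of the following conditions.

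**(C1)** Along any sequence of sizes with $r,s\to\infty$ bounded by fixed powers of each other, $k=o(\sqrt r)$ and $l=o(\sqrt s)$, no polynomial-time test of $Q_0$ against $Q_1$ has both error probabilities tending to zero.

**(C2)** $K\ge\kappa\sqrt n\log^6n$, and $\kappa^4n^{1+\varepsilon}\le p\le n^{1/\varepsilon}$ for some fixed $\varepsilon>0$.

Condition (C1) is the bipartite planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3). Put

$$c_\kappa=\frac{(\kappa+1)^2}{4\kappa}.$$

**Theorem 2.** *Assume (C1) and (C2). Let $\varphi_n$ be any polynomial-time test with $\limsup_n\sup_DE_{0,D}\,\varphi_n\le\alpha$, where the supremum is over diagonal covariance matrices. Then, for every fixed $t>0$,*

$$\limsup_{n\to\infty}\ \beta_n(\varphi_n;K,\kappa,c_\kappa t)\le\Phi(-z_\alpha+t).$$

Since $c_\kappa>1$ for $\kappa>1$, the oracle power is out of reach for every fixed $\kappa>1$. Since $c_\kappa\ge\kappa/4$, Theorem 1(iii) is sharp within a factor of four. Under (C1), (C2) and $K\log p=o(n)$, the signal $\delta$ needed for worst-case power $\Phi(-z_\alpha+t)$ is asymptotically as follows.

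| Tests allowed | Signal needed |
|---|---|
| $\Sigma$ known | $t$ |
| $\Sigma$ unknown, unlimited time | $t$ |
| $\Sigma$ unknown, polynomial time | between $c_\kappa t$ and $\kappa t$ |

**Corollary 1.** *Let $K=\lfloor n^a\rfloor$ and $p=\lfloor n^b\rfloor$ with $0<a<1<b$. If $a<1/2$, then $\mathrm{CT}_{\rm M}$ attains the oracle power over $\mathcal G(K,\infty)$. If $a>1/2$, (C1) holds and $0<c<\min\{a-1/2,(b-1)/4\}$, then every test $\varphi_n$ as in Theorem 2 satisfies*

$$\limsup\beta_n(\varphi_n;K,\infty,n^c)\le\alpha,$$

*whereas $\beta_n(\mathrm{CT}_{\rm E};K,\infty,t_n)\to1$ for every $t_n\to\infty$.*

**Remark 1.** We do not determine the exact constant between $c_\kappa$ and $\kappa$, the logarithmic factors in the threshold, or the order of the loss when $\kappa$ is larger than (C2) permits.

### 2.3. The hard alternatives

Assume (C2), fix $t>0$, write $\omega=\log n$, and set

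$$k=\lfloor\sqrt n/\omega^2\rfloor,\qquad l=\lceil\kappa\sqrt n\,\omega^5\rceil,\qquad s=\lceil l^2\omega^3\rceil,\qquad q=n+s,$$

$$\theta=(c_\kappa-1)^{1/2},\qquad M=\lceil\sqrt p\,\omega^6/k\rceil,\qquad u=\{t\sqrt{2p}/(Mk)\}^{1/2}.$$

Then $\theta^2\le\kappa/4$, and $k+l\le K$ for large $n$. All these quantities are bounded by a power of $n$. Also $M=O(\omega^8\sqrt{p/n})$ and $q=O(\kappa^2n\omega^{13})$, and

$$u^2=O(\omega^{-6}),\qquad \frac{(k+l)^2}{q}\to0,\qquad\frac{n\theta^4}{l^2}\to0,\qquad\frac{\omega Mq}{p}=O(\omega^{22}n^{-\varepsilon/2})\to0. \tag{2.2}$$

We define three laws on $n\times q$ matrices, with rows numbered $0,\dots,n-1$. Under $P_0$ all entries are independent standard normal.

For $P_1$, choose uniformly and independently a $k$-set $I\subset\{1,\dots,n\}$ and an $l$-set $J\subset\{1,\dots,s\}$. Let $1_I$ and $1_J$ be their indicator vectors, and put $a_I=1_I/\sqrt k$ and $a_J=1_J/\sqrt l$. With independent standard normal vectors $\xi_i\in\mathbb R^n$ and $\xi_i'\in\mathbb R^s$, let row $i$ be

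$$\big(\xi_i+\mathbb 1\{i=0\}\,u1_I,\ \ \xi_i'+\theta(a_I^T\xi_i)\,a_J\big). \tag{2.3}$$

Then multiply the columns by independent fair signs and permute them uniformly.

Given $I$, $J$ and the permutation, each column has one of three marginal laws:

- the $k$ columns from $I$ have law $\gamma_1$, that of a standard normal vector with $\pm u$ added to entry $0$, the sign being fair;
- the $l$ columns from $J$ have law $\gamma_2=N_n(0,(1+\theta^2/l)\mathbf I)$;
- the other columns have law $\gamma_0=N_n(0,\mathbf I)$.

For $P_2$, draw $k$, $l$ and $q-k-l$ *independent* columns from $\gamma_1$, $\gamma_2$ and $\gamma_0$, and permute them uniformly. Each column has the same marginal law under $P_1$ and $P_2$.

For $0\le j\le M$, place side by side $j$ matrices from $P_1$, $M-j$ matrices from $P_2$ and $p-Mq$ columns from $\gamma_0$, all independent. Permute the $p$ columns uniformly and call the resulting law $\Pi_j$. We read the rows as $Y_0,\dots,Y_{n-1}$.

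Every $\Pi_j$ is a mixture of alternatives in (1.1). Under $\Pi_0$ the covariance matrix is diagonal and $\delta=t$. Under $\Pi_M$, as verified in Section 4.4, the correlations raise $\delta$ to $c_\kappa t$.

**Proposition 2.** *Under (C1) and (C2), every polynomial-time test satisfies $E_{\Pi_M}\varphi_n-E_{\Pi_0}\varphi_n\to0$.*

**Remark 2.** Under $\Pi_M$ we have $n\mu^T\mathrm{diag}(\Sigma)^{-1}\mu=t\sqrt{2p}$. The correlation matrix $R$ satisfies $p\le\mathrm{tr}(R^2)\le p+M(2\theta^2+\theta^4)=p\{1+o(1)\}$. The bound in Theorem 2 is therefore the limiting value of the power formula of Park and Ayyala (2013). On average over these alternatives, no polynomial-time test gains anything asymptotically from the correlations.

## 3. Two Sample Problem

Take independent samples of sizes $n_1$ and $n_2$ from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$. Put $n=n_1+n_2$ and test $\mu_1=\mu_2$. An orthogonal transformation of the observations gives

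$$Y_0=(n_1n_2/n)^{1/2}(\bar X_1-\bar X_2),$$

within-sample contrasts $Y_1,\dots,Y_{n-2}$, and a multiple $Y_{n-1}$ of the grand mean. Define the two tests as before, with $m=\lfloor(n-2)/2\rfloor$. Define $\beta_n$ using

$$\delta=\frac{n_1n_2}{n\sqrt{2p}}\,(\mu_1-\mu_2)^T\Sigma^{-1}(\mu_1-\mu_2).$$

**Theorem 3.** *With these definitions, Proposition 1 (for $n\ge4$), Theorems 1 and 2, and Corollary 1 hold for the two sample problem under the same conditions.*

## 4. Appendix

We use the following standard facts.

**(F1)** The singular values of an $m\times K$ standard normal matrix, $K\le m$, lie within $\sqrt K+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

**(F2)** If $e$ is uniform on the unit sphere of $\mathbb R^m$ and $v$ is a fixed unit vector, then $P(|e^Tv|>x)\le2\exp(-mx^2/2)$ (Ball, 1997).

**(F3)** If $\xi$ is standard normal and $C$ is convex and symmetric about zero, then $P(\xi+xh\in C)$ is nonincreasing in $x\ge0$ for every vector $h$ (Anderson, 1955).

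**(F4)** If $N$ is the size of the intersection of two independent uniform $h$-subsets of a $w$-set, then $E(1+x)^N\le\exp(xh^2/w)$ for $x\ge0$. This follows from $E\binom Nd\le\binom hd(h/w)^d$ and the binomial expansion.

### 4.1. Proof of Proposition 1

All cells have at most $m$ elements, so $S_{\mathcal A}$ is almost surely invertible. Under $H_0$ and given $Y_1,\dots,Y_m$, the variables $W_0,W_{m+1},\dots,W_{2m}$ are independent and identically distributed. Hence (2.1) has probability at most $\alpha$.

A cell that is not merged keeps its vectors $e_j$. Thus every link in round $r\ge2$ of Algorithm 1 involves a cell formed in round $r-1$. By induction, a cell formed in round $r$ has at least $r+1$ elements. There are therefore at most $m$ rounds, each costing $O(mp^2)$ operations. Computing the $Y_i$ and $W_i$ costs $O(n^2p)$ more. □

### 4.2. Proof of Theorem 1

Put $\Lambda=\Sigma^{1/2}S_{\mathcal A}^{-1}\Sigma^{1/2}$ and $h=\sqrt n\,\Sigma^{-1/2}\mu$, so that $\|h\|^2=\delta\sqrt{2p}$.

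*Step 1: conditional power.* Condition on $Y_1,\dots,Y_m$. Consider any sequence of values of $(\Lambda,h)$ with

$$\|\Lambda-\mathbf I\|_F^2=o(p),\qquad h^T\Lambda h\ge\{t-o(1)\}\sqrt{2p}. \tag{4.1}$$

We claim that the conditional power is at least $\Phi(-z_\alpha+t)-o(1)$.

Write $W_0=(\xi_0+h)^T\Lambda(\xi_0+h)$ and $W_i=\xi_i^T\Lambda\xi_i$ for $m<i\le2m$, with independent standard normal $\xi_i$. The test rejects when $W_0$ exceeds $W^*$, the $\lfloor\alpha(m+1)\rfloor$th largest of $W_{m+1},\dots,W_{2m}$. By (F3), shrinking $h$ does not increase the power. We may thus assume that $h^T\Lambda h/\sqrt{2p}\to t$.

Since $\mathrm{var}\{\xi_i^T(\Lambda-\mathbf I)\xi_i\}=2\|\Lambda-\mathbf I\|_F^2=o(p)$, the central limit theorem for $\|\xi_i\|^2$ gives

$$(\xi_i^T\Lambda\xi_i-\mathrm{tr}\Lambda)/\sqrt{2p}\xrightarrow{\mathcal L}N(0,1).$$

As $m\to\infty$, it follows that $(W^*-\mathrm{tr}\Lambda)/\sqrt{2p}\to z_\alpha$ in probability. Also $\|\Lambda\|=o(\sqrt p)$, so $\mathrm{var}(h^T\Lambda\xi_0)\le\|\Lambda\|\,h^T\Lambda h=o(p)$. Hence $(W_0-\mathrm{tr}\Lambda)/\sqrt{2p}$ converges in law to $N(t,1)$, which proves the claim.

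In view of the oracle bound, it now suffices to verify (4.1) on events of probability tending to one. All bounds below are uniform over the parameter sets in the theorem.

*Step 2: sparse quadratic forms.* Apply (F1) with $x=2\sqrt{K\log p}$ to the whitened data on each of the at most $p^K$ sets of $K$ variables. With probability at least $1-2p^{-K}$,

$$(1-\eta)v^T\Sigma v\le v^TSv\le(1+\eta)v^T\Sigma v\quad\text{for all $K$-sparse }v, \tag{4.2}$$

where $\eta=O(\sqrt{K\log p/n})\to0$. On this event, every partition $\mathcal A$ with cells of size at most $K$ satisfies

$$(1-\eta)\Sigma_{\mathcal A}\preceq S_{\mathcal A}\preceq(1+\eta)\Sigma_{\mathcal A}. \tag{4.3}$$

Let $\mathcal B$ be a partition into blocks of size at most $K$ with $\Sigma=\Sigma_{\mathcal B}$.

*Step 3: exhaustive search.* By (4.2) and (4.3), $d(\mathcal B)=O(\eta)$. The selected partition $\mathcal A$ therefore has $d(\mathcal A)=O(\eta)$. Using (4.2) and (4.3) again,

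$$v^T\Sigma_{\mathcal A}v=\{1+O(\eta)\}\,v^T\Sigma v$$

uniformly over $K$-sparse $v$, and in particular over $v$ supported in one block of $\mathcal B$. Both $\Sigma_{\mathcal A}$ and $\Sigma$ are block diagonal along $\mathcal B$. Summing over the blocks extends the relation to every $v$. Then (4.3) gives $\|\Lambda-\mathbf I\|=O(\eta)$, so (4.1) holds whenever $\delta\ge t$. This proves (i).

*Step 4: Algorithm 1 makes no false merges.* Run the algorithm separately on each block of $\mathcal B$, with the same $\tau$. For large $n$ we have $K\le m$. By Section 4.1, each run stops at Step 3 within $K$ rounds. Let $e_j^{(r)}$ be the vector of variable $j$ in round $r\le K$, kept unchanged after its run stops.

Suppose all the $y_j$ of a block are multiplied by one orthogonal $m\times m$ matrix. This leaves their joint law and all links unchanged, and it multiplies each $e_j^{(r)}$ by that matrix. So $e_j^{(r)}$ is uniform on the sphere. Vectors from different blocks are independent. By (F2), the probability that $|(e_i^{(r)})^Te_j^{(r)}|>\tau$ for some $r$ and some $i,j$ in different blocks is at most

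$$Kp^2\exp(-m\tau^2/2)\le1/p.$$

Outside this event, induction on $r$ shows that the full run coincides with the separate runs. Its output $\mathcal A$ then refines $\mathcal B$, and its final vectors satisfy $|e_i^Te_j|\le\tau$ for all $i\ne j$.

*Step 5: the remaining correlations.* Work on the events of Steps 2 and 4. Write $(y_1,\dots,y_p)=\sqrt m\,(e_1,\dots,e_p)T$, where $T=T_{\mathcal A}$ is invertible. Let $G_{ij}=e_i^Te_j$ if $i$ and $j$ lie in one block of $\mathcal B$, and $G_{ij}=0$ otherwise. Then

$$S_{\mathcal A}=T^TT,\qquad S_{\mathcal B}=T^TGT,\qquad\|G-\mathbf I\|\le K\tau,\qquad\|G-\mathbf I\|_F^2\le pK\tau^2=o(p).$$

The matrix $\Lambda$ has the same eigenvalues as $(T^{-1})^T\Sigma T^{-1}$. By (4.3) for $\mathcal B$, the latter lies between $G/(1+\eta)$ and $G/(1-\eta)$. The ordered eigenvalues thus satisfy $\lambda_i(\Lambda)=\{1+O(\eta)\}\lambda_i(G)$, and

$$\|\Lambda-\mathbf I\|_F^2\le2\|G-\mathbf I\|_F^2+O(\eta^2)\|G\|_F^2=o(p).$$

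If $K^2\log p=o(n)$, then $\lambda_{\min}(\Lambda)\ge(1-K\tau)/(1+\eta)\to1$. This gives (4.1) and proves (ii).

If $D\preceq\Sigma\preceq\kappa D$ with $D$ diagonal, then $\Sigma_{\mathcal A}\preceq\kappa D\preceq\kappa\Sigma$. By (4.3), $\lambda_{\min}(\Lambda)\ge1/\{(1+\eta)\kappa\}$. So (4.1) holds whenever $\delta\ge\kappa t$, which proves (iii). □

### 4.3. Proof of Proposition 2

Throughout, $n$ is large and $Q_0,Q_1$ have sizes $(n,s,k,l)$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$.

The first lemma uses the rejection kernels and Gaussian cloning of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Restoring white noise after multiplication by a contraction is a device from Brennan and Bresler (2020).

**Lemma 1.** *Under (C2), there is a polynomial-time randomized map that sends $Q_0$ and $Q_1$ to within negligible total variation distance of $P_0$ and $P_1$, respectively.*

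*Proof.* Condition on $I$ and $J$. Under $Q_0$ take them to be empty, with $a_I=0$ and $a_J=0$.

Let $\rho=1/\omega$, and let $f_0$ and $f_\rho$ be the densities of $N(0,1)$ and $N(\rho,1)$. Replace each one in the input by a draw from $f_\rho$. Replace each zero by a draw from the density proportional to $(2f_0-f_\rho)_+$. The latter can be sampled by rejection from $f_0$ with acceptance probability at least $1/2$, so stopping after $n$ trials causes a negligible error. A fair bit is mapped to a law whose distance from $f_0$ is at most

$$\int(f_\rho-2f_0)_+\le1-\Phi(\omega\log2-\rho/2),$$

which is negligible. There are polynomially many entries. Up to a negligible error, we thus obtain an $n\times s$ matrix equal to $\rho1_I1_J^T$ plus standard normal noise.

Put $\rho_1=4\theta\sqrt{n/(kl)}$ and $\rho_2=u\sqrt s/l$. Both have squares of order at most $\omega^{-3}$, so $v=(\rho_1,\rho_2)^T/\rho$ has norm at most one. Replace each entry $x$ by the pair $xv+N_2(0,\mathbf I-vv^T)$, using independent noise. This gives independent matrices $A_1$ and $A_2$, where $A_i$ is $\rho_i1_I1_J^T$ plus standard normal noise.

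Form an $n\times n$ matrix $Z$ as follows. Row $0$ consists of the row sums of $A_2$ divided by $\sqrt s$, and so has law $N_n(u1_I,\mathbf I)$. The other rows are fresh standard normal vectors. Let $\tilde Z$ be $Z$ with $u$ subtracted from *every* entry of row $0$. This requires no knowledge of $I$, and yet

$$\tilde Za_I=(Z-EZ)a_I. \tag{4.4}$$

By (F1) and $u\le1$, we have $\|\tilde Z\|\le4\sqrt n$ outside an event of negligible probability. On that exceptional event, output zero. Otherwise set

$$V=\frac{\tilde ZA_1}{4\sqrt n}+\Xi,$$

where, given everything drawn so far, the $s$ columns of $\Xi$ are independent $N_n(0,\mathbf I-\tilde Z\tilde Z^T/(16n))$ vectors.

Since $A_1$ is independent of $Z$, the conditional law of $V$ given $Z$ is that of $\theta(\tilde Za_I)a_J^T$ plus standard normal noise. By (4.4), and up to the negligible errors above, $(Z,V)$ has the rows (2.3) under $Q_1$ and is standard normal under $Q_0$. Random signs and a random permutation of the columns complete the map. □

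The next lemma strengthens (C1) so that it controls statistics with polynomially small means. The method is to embed a smaller instance at random, as in Hirahara and Shimizu (2024). The entropy step is a form of Shearer's inequality. We give the full argument for the bipartite case.

**Lemma 2.** *Assume (C1) and (C2). Let $F$ be a polynomial-time randomized statistic with values in $[0,1]$, and let $b_n\ge n^{-C}$ for a fixed $C$. If $E_{P_0}F\le b_n$ for all large $n$, then $E_{P_1}F\le\omega b_n$ for all large $n$.*

*Proof.* Suppose the conclusion fails along a subsequence. Given a binary $n\times s$ matrix $y$, permute its rows and columns uniformly, apply the map of Lemma 1, and then apply $F$. Let $\bar F(y)$ be the mean of the result. Along the subsequence, for large $n$,

$$E_{Q_0}\bar F\le2b_n,\qquad\pi:=E_{Q_1}\bar F\ge\omega b_n/2.$$

Let $Q_0',Q_1'$ be the planted clique laws with sizes $(r',s',k,l)$, where $r'=\lceil n/\omega^2\rceil$ and $s'=\lceil s/\omega^2\rceil$. We have $k^2/r'\le\omega^{-2}$ and $l^2/s'\le\omega^{-1}$, so (C1) applies to these sizes.

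Given an $r'\times s'$ matrix $x$, choose a uniform pair $\iota$ of injections of its rows and columns into those of an $n\times s$ matrix. Place $x$ accordingly, and fill the other entries with fair bits. Call the result $y$, and put $g(x)=E\{\bar F(y)\mid x\}$. This embedding sends $Q_i'$ to $Q_i$ for $i=0,1$. Hence $E_{Q_0'}g\le2b_n$ and $E_{Q_1'}g=\pi$. We claim that

$$E_{Q_1'}|g/\pi-1|\to0. \tag{4.5}$$

In the planted case, the joint law of $(x,y)$ can also be generated in the opposite order. Draw $(I,J,y)$ from $Q_1$. Independently of $y$ given $(I,J)$, draw $\iota$ uniformly among the pairs whose ranges contain $I$ and $J$. Let $x$ be the submatrix of $y$ selected by $\iota$.

Reweight this joint law by $\bar F(y)/\pi$. The new law of $x$ has density $g/\pi$ with respect to $Q_1'$. By permutation invariance, $E(\bar F\mid I,J)=\pi$. So the law of $(I,J,\iota)$ is unchanged, and $y$ and $\iota$ remain independent given $(I,J)$.

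Fix $(I,J)$ and order the entries outside $I\times J$. Their new joint law has density at most $1/\pi$ with respect to independent fair bits. Its Kullback–Leibler divergence from that law is therefore at most $\log(1/\pi)$. By the chain rule, this divergence equals $\sum_ed_e$, where

$$d_e=\log2-H(y_e\mid\text{earlier entries})\ge0$$

and $H$ denotes conditional entropy under the new law. Conditioning reduces entropy, so the divergence of the entries in any subset $U$ is at most $\sum_{e\in U}d_e$.

Each entry outside $I\times J$ has its row outside $I$ or its column outside $J$. It is thus selected by $\iota$ with probability at most $\max(r'/n,s'/s)\le2/\omega^2$. Average over $(I,J,\iota)$ and use the joint convexity of the divergence. The new law of $x$ then has divergence from $Q_1'$ at most

$$2\omega^{-2}\log(1/\pi)=O(1/\omega).$$

Pinsker's inequality gives (4.5).

By (4.5), $g\ge\omega b_n/4$ with $Q_1'$-probability tending to one. By Markov's inequality, $g\le\omega b_n/16$ with $Q_0'$-probability at least $1-32/\omega$. An average of $\lceil b_n^{-2}\rceil$ independent simulations estimates $g(x)$ in polynomial time, without bias and with standard deviation at most $b_n$. Reject $Q_0'$ when this estimate exceeds $\omega b_n/8$. By Chebyshev's inequality, both error probabilities tend to zero along the subsequence. This contradicts (C1). □

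*Proof of Proposition 2.* We replace the $M$ copies one at a time. At each step we split the test into an additive part and a small remainder that can be computed. Nagda and Raghavendra (2025) use a related splitting into a low-degree part and a remainder.

Let $\varphi$ be the rejection probability as a function of the $p$ columns. Each $\Pi_j$ is invariant under permutations of the columns. We may therefore precede the test by a uniform permutation and assume that $\varphi$ is symmetric.

Put $w=p-(M-1)q$, so that $w\ge p/2$ by (2.2). For $1\le j\le M$, let $\psi_j(x_1,\dots,x_w)$ be the mean of $\varphi$ when $w$ columns are fixed at $x_1,\dots,x_w$ and the rest come from $j-1$ copies of $P_1$ and $M-j$ copies of $P_2$, all independent. This function is symmetric and takes values in $[0,1]$.

Integrating the other arguments against $\gamma_0$, define

$$f_j(x_1,\dots,x_q)=E(\psi_j\mid x_1,\dots,x_q),\qquad g_j(x_1)=E(\psi_j\mid x_1),\qquad\bar\psi_j=E\psi_j,$$

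and put

$$R_j(x_1,\dots,x_q)=f_j(x_1,\dots,x_q)-\sum_{i=1}^qg_j(x_i)+(q-1)\bar\psi_j.$$

The laws $P_1$ and $P_2$ have the same column marginals, so the additive part cancels:

$$E_{\Pi_j}\varphi-E_{\Pi_{j-1}}\varphi=E_{P_1}f_j-E_{P_2}f_j=E_{P_1}R_j-E_{P_2}R_j. \tag{4.6}$$

*The remainder under $P_0$.* Take the orthogonal decomposition $\psi_j=\sum_{U\subset\{1,\dots,w\}}\psi_{j,U}$ of Hoeffding (1948) under $\gamma_0^{\otimes w}$. By symmetry, $E\psi_{j,U}^2=\sigma_d^2$ depends on $U$ only through $d=|U|$, and $\sum_d\binom wd\sigma_d^2\le1$. The function $R_j$ is the sum of the terms with $U\subset\{1,\dots,q\}$ and $|U|\ge2$. Since $\binom qd\le(q/w)^d\binom wd$,

$$E_{P_0}R_j^2=\sum_{d\ge2}\binom qd\sigma_d^2\le(q/w)^2\le(2q/p)^2. \tag{4.7}$$

*The remainder under $P_2$.* The densities of $\gamma_1$ and $\gamma_2$ with respect to $\gamma_0$ have second moments $\cosh(u^2)$ and $(1-\theta^4/l^2)^{-n/2}$. By (2.2), both are at most $2$ for large $n$.

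Expand $(dP_2/dP_0)^2$ over two independent placements of the $k+l$ special columns, and integrate column by column. A column that is special in both placements contributes at most $2$, by the Cauchy–Schwarz inequality. Every other column contributes $1$. Thus (F4) and (2.2) give

$$E_{P_0}(dP_2/dP_0)^2\le\exp\{(k+l)^2/q\}\le4.$$

Together with (4.7) and the Cauchy–Schwarz inequality, this yields

$$E_{P_2}|R_j|\le4q/p. \tag{4.8}$$

*The remainder under $P_1$.* For every input, $f_j$, $g_j(x_i)$ and $\bar\psi_j$ are means of binary variables that can be simulated in polynomial time. Indeed, we can generate all the other columns ourselves and run the test. Replace each mean by an average of $p^2$ independent simulations, and call the result $\hat R_j$. For every input,

$$|\hat R_j|\le q,\qquad E|\hat R_j-R_j|\le 2q\cdot\frac1{2p}=\frac qp.$$

Choose $j$ uniformly from $\{1,\dots,M\}$ and set $F=|\hat R_j|/q$. By (4.7), $E_{P_0}F\le3/p$. Since $p\le n^{1/\varepsilon}$, Lemma 2 gives $E_{P_1}F\le3\omega/p$. Hence

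$$\sum_{j=1}^ME_{P_1}|R_j|\le(3\omega+1)Mq/p. \tag{4.9}$$

Sum (4.6) over $j$ and apply (4.8), (4.9) and (2.2). We obtain

$$|E_{\Pi_M}\varphi-E_{\Pi_0}\varphi|\le(3\omega+5)Mq/p\to0.\qquad\square$$

### 4.4. Proofs of Theorem 2 and Corollary 1

*Step 1: the parameters under $\Pi_M$.* Given $I$ and $J$, the rows (2.3) are independent and normal, with common covariance matrix

$$\Sigma_0=\begin{pmatrix}\mathbf I&\theta a_Ia_J^T\\ \theta a_Ja_I^T&\mathbf I+\theta^2a_Ja_J^T\end{pmatrix}.$$

This matrix is block diagonal, with one block of size $k+l\le K$ and otherwise singletons.

Put $\varrho=\theta/\sqrt{1+\theta^2}=(\kappa-1)/(\kappa+1)$. After the last $s$ variables are divided by $\sqrt{1+\theta^2}$, the eigenvalues are $1\pm\varrho$, $1$ and $1-\varrho^2$. They all lie in $[1-\varrho,1+\varrho]$, and $(1+\varrho)/(1-\varrho)=\kappa$.

The quadratic form of $\Sigma_0^{-1}$ at $(x,y)$ is $\|x\|^2+\|y-\theta(a_I^Tx)a_J\|^2$. At the mean $(u1_I,0)$ of row $0$, it equals $ku^2(1+\theta^2)=ku^2c_\kappa$.

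Now join $M$ such copies and the standard normal columns, and condition on all sets, signs and permutations. This shows that $\Pi_M$ is a mixture of normal models with

$$\Sigma\in\mathcal G(K,\kappa),\qquad\delta=Mku^2c_\kappa/\sqrt{2p}=c_\kappa t.$$

The Helmert transformation can be inverted in polynomial time. Proposition 2 therefore gives

$$\beta_n(\varphi_n;K,\kappa,c_\kappa t)\le E_{\Pi_M}\varphi_n=E_{\Pi_0}\varphi_n+o(1). \tag{4.10}$$

*Step 2: the power under $\Pi_0$.* Condition on the positions of the $Ml$ columns drawn from $\gamma_2$. Put $p'=p-Ml$, so that $p'/p\to1$. Compare the conditional law with the law in which all the other $p'$ columns come from $\gamma_0$. The latter has mean zero and a diagonal covariance matrix. Under it, $\varphi_n$ rejects with probability at most $\alpha+o(1)$, uniformly in the positions.

The likelihood ratio depends only on the vector $x\in\mathbb R^{p'}$ of row $0$ entries of those columns. It equals

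$$L=E_\nu\exp(\nu^Tx-\|\nu\|^2/2),$$

where $\nu$ has $Mk$ entries $\pm u$, with uniform positions and independent fair signs, and is zero elsewhere. In particular, $\|\nu\|^2=t\sqrt{2p}$.

Let $\zeta=\|\nu\|^2/p'$, and let $L_*$ be the density of $N(0,(1+\zeta)\mathbf I)$ with respect to $N(0,\mathbf I)$ on $\mathbb R^{p'}$. Let $N$ be the overlap of the supports of two independent copies of $\nu$. Under $N(0,\mathbf I)$, (F4) and $u\to0$ give

$$EL^2=E\{\cosh(u^2)\}^N\le\exp\big[(Mk)^2\{\cosh(u^2)-1\}/p'\big]\to e^{t^2}.$$

Direct Gaussian integration gives

$$EL_*^2=(1-\zeta^2)^{-p'/2}\to e^{t^2},\qquad E(LL_*)=\exp(\zeta\|\nu\|^2/2)\to e^{t^2}.$$

Hence $E(L-L_*)^2\to0$. Replacing $L$ by $L_*$ thus changes the power of any test by $o(1)$.

By the Neyman–Pearson lemma, the best test against $L_*$ rejects for large $\|x\|^2$. The statistic $(\|x\|^2-p')/\sqrt{2p'}$ converges in law to $N(0,1)$ under the null law, and to $N(t,1)$ under $L_*$. So $\limsup E_{\Pi_0}\varphi_n\le\Phi(-z_\alpha+t)$. With (4.10), this proves Theorem 2.

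*Step 3: the corollary.* The statements about $\mathrm{CT}_{\rm M}$ and $\mathrm{CT}_{\rm E}$ follow from Theorem 1 and the monotonicity of $\beta_n$ in its last argument.

For the lower bound, choose $c'$ with $c<c'<\min\{a-1/2,(b-1)/4\}$, and let $\kappa=n^{c'}$. Then (C2) holds. For every fixed $t>0$ we eventually have $c_\kappa t\ge n^c$, and so

$$\beta_n(\varphi_n;K,\infty,n^c)\le\beta_n(\varphi_n;K,\kappa,c_\kappa t).$$

Apply Theorem 2 and let $t\downarrow0$. □

### 4.5. Proof of Theorem 3

The vectors $Y_0,\dots,Y_{n-2}$ are independent and normal with covariance $\Sigma$, and only $Y_0$ can have a nonzero mean. Sections 4.1 and 4.2 therefore apply with $h=\Sigma^{-1/2}EY_0$.

For the oracle bound and the computational lower bounds, restrict to the submodel $n_1\mu_1+n_2\mu_2=0$. There $EY_{n-1}=0$ and $EY_0$ is arbitrary. Thus $Y_0,\dots,Y_{n-1}$ follow exactly the one sample model, with the same $\delta$. The orthogonal transformation and its inverse take polynomial time, so Theorem 2 and Corollary 1 apply. □
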